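# The cost of ratifiability when observations repeat

Claude

*Autonomous unpublished manuscript*

## Setup

The note *Relation to ratifiability* [1] argues that a learner guided by empirical Q-values can converge only to ratifiable strategies. It assumes that no observation occurs twice in a run, and it proposes two kinds of Q-values, $Q_{SSA}$ and $Q_{SIA}$, for dropping that assumption. We ask how far the *best* ratifiable strategy can then fall short of the optimum. Our environments contain no predictor, utilities lie in $[0,1]$, and action sets may have any finite size. We show the following.

- For $Q_{SSA}$ and a fixed sequence of observations, the worst-case shortfall takes exactly three values. It is $0$ if no observation repeats, $1/6$ if the run consists of one observation shown twice, and $1$ for every other sequence (Theorem 9).
- Among all the counting rules defined below, the SIA rule is, up to scale, the only one with worst-case shortfall below $1$ (Theorem 4).
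- Under every other rule, these environments reproduce the ratifiable strategies of any linear Newcomblike problem (Theorem 5). For $Q_{SSA}$, finding a ratifiable strategy to inverse-polynomial accuracy is PPAD-hard with three decisions per run (Corollary 6).

A *decision problem* is a finite tree of chance nodes and decision nodes, with a utility $u\in[0,1]$ at each leaf. Each decision node shows an observation $o$, which determines the available actions. We require every observation to occur at least once on every path. A *strategy* $p$ assigns a distribution over actions to each observation, and an action is sampled afresh at each visit. We write $V(p)=\mathbb E_p[u]$.

A problem has *schedule* $(k_1,\dots,k_r)$ if it has no chance nodes and every run shows $o_1$ exactly $k_1$ times, then $o_2$ exactly $k_2$ times, and so on.

A *counting rule* is a function $w$ with
$$0=w(0,k)<w(1,k)\le\dots\le w(k,k)\qquad(k\ge1).$$
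A run that shows $o$ a total of $k$ times, and answers it with $a$ on $j$ of these visits, gets weight $W_{a,o}=w(j,k)$. The Q-value $Q_i(a,o)$ is the weighted average utility of the runs before run $i$, or $0$ while the total weight is zero. There are three main examples.

- The **SSA rule** $w=\mathbf 1[j\ge1]$ gives $Q_{SSA}$, the first-visit Monte Carlo estimate.
- The **SIA rule** $w=j$ gives $Q_{SIA}$, the every-visit estimate.
- The **halfer rule** $w=j/k$ divides each run equally among its visits.

The first two are equations (15) and (16) of [1], divided by their total weight. The population version of $Q_i$ is
$$U(a,o,p)=\frac{\mathbb E_p[W_{a,o}\,u]}{\mathbb E_p[W_{a,o}]}.\tag{1}$$
Both expectations are polynomials divisible by $p(a,o)$. After this factor is cancelled, the denominator is bounded away from zero, because $o$ always occurs. So $U$ extends continuously to $p(a,o)=0$. When the context is clear we write $U(a)$ and $p_a$.

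## Definitions of ratifiability

Fix a counting rule, and call an action *played* if its probability is positive.

- A strategy is *ratifiable* if, at each observation, every played action maximizes $U$.
- It is *$\delta$-ratifiable* if every played action is within $\delta$ of the maximum.
- The *loss* of a problem is $\max_p V(p)-\max_{p\text{ ratifiable}}V(p)$.

The first notion is the strong ratifiability of [1], except that unplayed actions may tie. Ratifiable strategies exist by Kakutani's theorem, and they are unaffected by positive affine changes of utility.

Bell, Linsefors, Oesterheld and Skalse [2] prove that limits of value-based learning are ratifiable in Newcomblike environments, where they need not be optimal. In a fixed tree, optimal strategies are ratifiable under SIA; this goes back to Piccione and Rubinstein [3]. Tewolde et al. [4] identify these ratifiable strategies with Karush–Kuhn–Tucker (KKT) points, whose approximation lies in the class CLS $\subseteq$ PLS. Berker et al. [5] bound the cost of imperfect recall against perfect recall. Our benchmark instead has the same memory as the learner.

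The closest negative results are the Dutch books against halfers who use causal decision theory [6, 7, 8]. They exhibit a positive loss when the number of visits varies between runs. On a fixed schedule the halfer and SIA rules agree, so that mechanism is unavailable. Pendrith and McGarity [9] give a positive stability result for undiscounted Monte Carlo returns in non-Markov problems. It compares deterministic policies, whereas our agent randomizes separately at each visit.

Two of our proofs borrow known devices: Basu's traveler's dilemma [10] and the imitation games of McLennan and Tourky [11].

## Results

We first check that the argument of [1, 2] survives repeated observations. It follows that a lower bound on the loss applies to every limit of every learner described in the next statement. Let $P_i$ be the strategy used in run $i$, chosen on the basis of earlier runs.

**Proposition 1.** *Suppose that, almost surely, every action is taken infinitely often at its observation, and that for each $\delta>0$ the probability $P_i$ gives to actions more than $\delta$ below the best $Q_i$-value tends to zero. If $P_i\to p$ with positive probability, then $p$ is ratifiable.*

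*Proof.* Fix $a,o$. Let $W_i,u_i$ be the weight and utility of run $i$, and let $m_i$ be the mean of $W_i$ given the past. By the conditional Borel–Cantelli lemma, $\sum m_i=\infty$. The martingales with increments $W_i-m_i$ and $W_iu_i-m_iU(a,o,P_i)$ have conditional variances $O(m_i)$. By the martingale strong law, both are $o(\sum_{i\le n}m_i)$ at time $n$. Hence $Q_i(a,o)\to U(a,o,p)$ almost surely on the event $P_i\to p$. The second hypothesis now excludes non-maximizers from the support of $p$. □

For a given $k$, put
$$B(s)=\sum_{j=0}^k\binom kj w(j,k)s^j(1-s)^{k-j},\qquad \alpha(s)=\frac{sB'(s)}{kB(s)}.$$
Monotonicity of $w$ gives $B'(s)\ge k\,w(1,k)(1-s)^{k-1}$. So $\alpha>0$ on $[0,1)$, where $\alpha(0)=1/k$.

**Lemma 2.** *On a fixed schedule, suppose that $o$ is shown $k$ times and that the expected utility given the actions taken there is $\frac1k\sum_i r(a_i)$. Let $\bar r=\sum_ap_ar(a)$. Then*
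$$U(a)=\bar r+\alpha(p_a)\,(r(a)-\bar r).\tag{2}$$
*The ratifiability condition holds at $o$ if and only if every played action maximizes $r$.*

*Proof.* Let $N\sim\mathrm{Bin}(k-1,p_a)$. By symmetry and conditioning on the first action,
$$\mathbb E[W_{a,o}(u-\bar r)]=p_a(r(a)-\bar r)\,\mathbb E[w(N+1,k)-w(N,k)].$$
The last expectation is $B'(p_a)/k$, which gives (2). Thus $U(a)-\bar r$ has the sign of $r(a)-\bar r$; if $p_a=1$, both vanish.

Some played action has $r(a)\le\bar r$. Ratifiability therefore forces $U\le\bar r$ everywhere, so $r\le\bar r$ everywhere, and all played actions maximize $r$. The converse is immediate. □

The next lemma lets two observations of one agent pursue different objectives. Its utilities are arbitrary reals, which we rescale in each application. We write $\|S\|$ for the largest absolute entry of a matrix.

**Lemma 3.** *Suppose $w(j,k)\ne j\,w(1,1)$ for some $j\le k$. There are $e\in\{1,k\}$ and $K>0$ such that, for all matrices $R$ and $S\ne0$ of equal size, some problem has the following properties.*

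1. *A run shows $o_1$ at most $k$ times and then $o_2$ once. Each action at $o_1$ belongs to a row, and the actions at $o_2$ are the columns.*
2. *The utility is within $K\|S\|$ of the average of $R$ over the chosen rows and columns.*
3. *Passing to the row distribution $x$ and column distribution $y$ maps the ratifiable strategies bijectively onto the solutions of*
$$\operatorname{supp}x\subseteq\arg\max_\ell\,(Ry)_\ell,\qquad \operatorname{supp}y\subseteq\arg\max_b\varphi_b(x),\tag{3}$$
*where $\varphi_b(x)=\sum_\ell\big(x_\ell R_{\ell b}+x_\ell^eS_{\ell b}\big)$.*

*If $w(\cdot,k)$ is not linear, properties 2 and 3 can be achieved on any schedule $(k,k_2,\dots,k_r)$ with $r\ge2$.*

*Proof.* The hypothesis forces $k\ge2$.

*Linear case.* Suppose $w(j,k)=\lambda j$, where $\lambda\ne\lambda_1:=w(1,1)$. Here we use the Dutch book mechanism. Let $C=2S/(\lambda-\lambda_1)$ and toss a fair coin. On heads, the agent chooses one row and a column and receives that entry of $R+\lambda C$. On tails, it chooses $k$ rows and a column and receives the average of those entries of $R-\lambda_1C$. By (1),
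$$U(\ell,o_1,p)=\frac{\lambda_1+\lambda}{\lambda_1+k\lambda}(Ry)_\ell+\text{a term independent of }\ell,$$
and $U(b,o_2,p)=\varphi_b(x)$ with $e=1$.

*Nonlinear case.* Now $B(s)-sB(1)$ is a nonzero polynomial of degree at most $k$ with roots $0$ and $1$. So for some $m\in\{2,\dots,k\}$,
$$\gamma:=1-mB(1/m)/B(1)\ne0.$$
Put $\kappa=m^kB(1/m)$ and $D_{\ell b}=S_{\ell b}/\gamma+2\|S\|/|\gamma|>0$.

An action at $o_1$ is a row together with one of $m$ *tags*. The agent chooses $k$ such actions and a column $b$, and receives $\frac1k\sum_iR_{\ell_ib}$. If all $k$ rows equal $\ell$, it also receives
$$D_{\ell b}\Big(1-\frac{\kappa}{B(1)}\mathbf 1[\text{all $k$ tags agree}]\Big).\tag{4}$$
Property 2 is clear. For a longer schedule, average over the columns chosen at $o_2$ and give each further observation a single action.

Write $r=Ry$ and $\bar r=x\cdot r$. For an action $a$ in row $\ell$, let $s=p_a/x_\ell$. Equation (2) and the definition of $B$ give
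$$U(a)-\bar r=\alpha(p_a)(r_\ell-\bar r)+(Dy)_\ell\,x_\ell^k\,\frac{B(s)-\kappa s^k}{B(p_a)},\tag{5}$$
interpreted by continuity at zero probabilities. The last term vanishes if $x_\ell=0$. Otherwise it has the sign of $1/m-s$, because $B(s)/s^k$ is strictly decreasing and equals $\kappa$ at $1/m$.

Suppose the ratifiability condition holds at $o_1$. Take a played row with $r_\ell\le\bar r$, and its most likely tag. By (5), this played action has $U\le\bar r$. Hence all actions do.

Now apply (5) to the least likely tag of each row. Its last term is nonnegative, so $r_\ell\le\bar r$ for every row. Played rows therefore have $r_\ell=\bar r$. Their last terms must then vanish, so their tags are uniform. Conversely, (5) shows that uniform tags on maximizing rows satisfy the condition at $o_1$.

With uniform tags, the bracket in (4) has mean $\gamma$. The expected utility of column $b$ is then $\varphi_b(x)$, with $e=k$, plus a term independent of $b$. Lemma 2 at $o_2$ completes the proof. □

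**Theorem 4 (Only SIA avoids total loss).** *If $w$ is a multiple of the SIA rule, every problem has loss $0$. Otherwise, let $k$ be as in Lemma 3. For every $\varepsilon>0$ there is a problem with two observations and at most $k+1$ decisions per run that has exactly one ratifiable strategy. That strategy has value at most $\varepsilon$, while some deterministic strategy has value at least $1-\varepsilon$.*

For the SSA and halfer rules, three decisions suffice.

*Proof.* The first claim is the result of [3]. Under SIA, the numerator of (1) is $p(a,o)\,\partial V/\partial p(a,o)$, and the denominator is $p(a,o)$ times the expected number of visits to $o$. So ratifiability is the first-order condition for maximizing $V$.

For the second claim, fix $\theta\in(0,1/2)$. Apply Lemma 3 with rows and columns $0,\dots,n$ and
$$R_{\ell b}=\min(\ell,b)-\theta(\ell+b),\qquad S_{\ell b}=-\theta^{1-e}\,\mathbf 1[b\ge\ell].$$
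Let $(x,y)$ satisfy (3), and let $j$ be the largest index in either support. If $j\ge1$, then
$$\varphi_j(x)-\varphi_{j-1}(x)=x_j-\theta-\theta^{1-e}x_j^e<0.$$
Indeed, either $x_j<\theta$ or $\theta^{1-e}x_j^e\ge x_j$. So $y_j=0$. But then $(Ry)_j-(Ry)_{j-1}=-\theta$, so $x_j=0$ as well, a contradiction. Thus $x$ and $y$ are concentrated on $0$, and the ratifiable strategy is unique.

Let $C=K\theta^{1-e}$, which does not depend on $n$. All utilities lie in $[-\theta n-C,\ n+C]$. The ratifiable strategy earns at most $C$, while row $n$ and column $n$ earn at least $(1-2\theta)n-C$. After rescaling to $[0,1]$, these two bounds tend to $\theta/(1+\theta)$ and $(1-\theta)/(1+\theta)$ as $n\to\infty$. Take $\theta$ small and then $n$ large. □

A matrix $R\in[0,1]^{n\times n}$ defines a *linear Newcomblike problem*, in which action $b$ has expected utility $(Ry)_b$ when the agent submits strategy $y$. Newcomb's problem and Death in Damascus have this form when the predictor samples from the agent's strategy.

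**Theorem 5 (Newcomblike problems without a predictor).** *Let $w,k$ be as in Lemma 3. For every linear Newcomblike problem $R$ there is a decision problem with two observations and at most $k+1$ decisions per run whose ratifiable strategies, restricted to $o_2$, are exactly the $y$ with $\operatorname{supp}y\subseteq\arg\max_b(Ry)_b$.*

*Proof.* Apply Lemma 3 with $S=4n^eI$. Then $\varphi_b(x)\le1$ if $x_b=0$, and $\varphi_b(x)\ge4$ if $x_b\ge1/n$. So (3) implies
$$\operatorname{supp}y\subseteq\operatorname{supp}x\subseteq\arg\max_b(Ry)_b.$$

Conversely, suppose $J=\operatorname{supp}y$ consists of maximizers of $Ry$. By Kakutani's theorem, some distribution $x$ on $J$ is supported on the *minimizers* of $\varphi_b(x)$ over $b\in J$. One of these has $x_b\ge1/n$, so the minimum is at least $4$. Hence $x_b>0$ for all $b\in J$. Thus $\varphi_b(x)$ is constant and at least $4$ on $J$, and at most $1$ elsewhere. This is (3). □

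**Corollary 6.** *Under the SSA rule, finding a $\delta$-ratifiable strategy of an explicitly given problem is PPAD-hard, even on the schedule $(2,1)$ and with $1/\delta$ polynomial in the size of the tree.*

*Proof.* For some constant $c$, it is PPAD-hard, given $R\in[0,1]^{n\times n}$, to find $y$ such that every $b\in\operatorname{supp}y$ is within $n^{-c}$ of maximizing $(Ry)_b$. This is the theorem of Chen, Deng and Teng [12] after the standard symmetrization of bimatrix games.

Use the problem of Theorem 5 with $k=m=2$. Then $\kappa=3$, $\gamma=-1/2$, $\alpha(s)=(1-s)/(2-s)$ and $D_{\ell b}=8n^2(2-\mathbf 1[\ell=b])$. The tree has $4n^3$ leaves, and its utilities have range $O(n^2)$. Let $p$ be $\delta$-ratifiable before rescaling, with $\delta\le1$.

At $o_1$, the argument following (5) gives $U\le\bar r+\delta$ everywhere. The less likely tag of a row has $\alpha\ge1/3$, so $\max r-\bar r\le3\delta$.

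At $o_2$, up to a term independent of $b$,
$$U(b)=\sum_\ell x_\ell R_{\ell b}+8n^2g_bx_b^2,$$
where $-g_b\in[-2,-1/2]$ is the mean of the bracket in (4) for row $b$. The maximum of this expression is at least $4$. Every played $b$ therefore has $16n^2x_b^2\ge2$, and so $x_b\ge1/(3n)$.

Since $x_b(\max r-r_b)\le\max r-\bar r$, every played $b$ has $\max r-r_b\le9n\delta$. Take $\delta=n^{-c-1}/9$ and rescale. □

## Ratifiability with a single observation

From here on we use the SSA rule. With one observation, $U(a)$ is the expected utility given that $a$ occurs in the run. The schedules $(k)$ are the only ones left to settle.

**Theorem 7.** *On the schedule $(2)$, the supremum of the loss is $1/6$.*

*Proof.* Symmetrizing the utilities $u_{ab}$ changes neither $U$ nor $V$, so assume $u_{ab}=u_{ba}$. Let $d\in\{1,2\}$ be the number of distinct actions in a run. Let $p$ maximize $\mathbb E_p[ud]/\mathbb E_p[d]$, with maximum $c$. The quadratic form
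$$\Phi(q)=\sum_{a,b}q_aq_b(u_{ab}-c)\big(2-\mathbf 1[a=b]\big)$$
is nonpositive on the nonnegative orthant and zero at $p$. Its partial derivatives at $p$ are $2(2-p_a)(U(a)-c)$. So $p$ is ratifiable, and its played actions have $U(a)=c$.

Let $q$ be optimal, with value $V^*$. Since $u_{aa}\le V^*$,
$$\mathbb E_q[(u-V^*)d]=\sum_aq_a^2(V^*-u_{aa})\ge0.$$
Hence $c\ge V^*$, and it suffices to bound $c-V(p)$.

For played $a$, the equation $U(a)=c$ reads $p_a(c-u_{aa})=2\sum_{b\ne a}p_b(u_{ab}-c)$. Therefore
$$p_a(c-u_{aa})\le\min\{p_ac,\ 2(1-p_a)(1-c)\}\le f(p_a),\qquad f(s):=\frac{2s(1-s)}{2-s}.$$
Together with $\Phi(p)=0$, this gives
$$2(c-V(p))=\sum_ap_a^2(c-u_{aa})\le\sum_ap_af(p_a).\tag{6}$$

The function $f$ increases on $[0,1/2]$, and $f(1/2)=1/3$. So (6) is at most $1/3$ if all $p_a\le1/2$. If some $p_a=s>1/2$, put $t=s(1-s)\le1/4$. Then (6) is at most
$$sf(s)+(1-s)f(1-s)=\frac{4t(1-t)}{2+t}\le\frac13,$$
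where the last inequality is $(1-4t)(2-3t)\ge0$. Thus the loss is at most $1/6$.

For the matching example, take actions $0,1,*$ and a small $\delta>0$, with
$$u_{01}=1,\quad u_{00}=u_{11}=0,\quad u_{*0}=u_{*1}=\tfrac23-\delta,\quad u_{**}=\tfrac23-2\delta.$$
Suppose $p$ is ratifiable and, without loss of generality, $p_0\le p_1$. Then
$$U(0)=\frac{2p_1+2p_*(2/3-\delta)}{2p_1+p_0+2p_*}\ge\tfrac23-\delta.$$
If $p_*>0$ then $U(*)<2/3-\delta$, so $p_*=0$. If $p_0<p_1$ then $U(0)>2/3>U(1)$, so $p_0=p_1$. This strategy has value $1/2$, while always taking $*$ earns $2/3-2\delta$. □

**Theorem 8.** *On the schedule $(k)$ with $k\ge3$, the supremum of the loss is $1$.*

We again want the highest played level to be undercut by the level below it. We use many tags, so that the SSA and SIA values differ only slightly, and we make the steps between levels smaller than this difference.

*Proof.* Fix $\beta\in(0,1/5)$. We choose $\theta>0$ small and then an integer $M\ge1/\theta$ large. Constants in $O(\cdot)$ depend only on $k$ and $\beta$.

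*Construction.* An action consists of a level $\ell\in\{0,\dots,n\}$ and one of $M$ tags. Level $\ell$ has height $\rho_\ell=2\beta+\ell h$, where $n$ and $h$ are chosen so that
$$\rho_n=1-\beta,\qquad \frac{\theta^2}{16M}\le h\le\frac{\theta^2}{8M}.$$
Put $H(\ell,\ell')=\theta\mathbf 1[\ell'<\ell]-\rho_{\ell'}+\theta\rho_\ell/(k-1)$. For levels $\ell_1,\dots,\ell_k$, define
$$G=\frac{\sum_i\rho_{\ell_i}-\max_i\rho_{\ell_i}}{k-1},\qquad F_0=G-\frac{\theta\max_i\rho_{\ell_i}}{k-1},$$
$$F_1=\frac1{4(k-2)}\sum_{(i,i',i'')}\mathbf 1[\ell_i=\ell_{i'}]\,H(\ell_i,\ell_{i''}).$$
The last sum runs over ordered triples of distinct positions. Utilities are as follows.

- If exactly one pair of the $k$ actions coincides, at level $\ell$, the utility is $\theta$ times the fraction of the other $k-2$ actions with level below $\ell$.
- If more pairs coincide, the utility is $0$.
- If all actions are distinct, the utility depends only on the levels. It is chosen so that, given the levels, the mean utility over independent uniform tags is $F_0+F_1/M$.

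With uniform tags, a coincidence has probability $O(1/M)$. So the utility in the third case is $F_0+O(1/M)\in[0,1]$. On every run,
$$u=G\cdot\mathbf 1[\text{all actions distinct}]+O(\theta).\tag{7}$$
Uniform tags at level $n$ earn at least $1-2\beta$. It therefore suffices to rule out a ratifiable $p$ with $V(p)>3\beta$.

Suppose $p$ is such a strategy. Let $x$ be its distribution of levels and $c$ the common value of $U$ on played actions. Then $V(p)\le\sum_a\mathbb E[u;\ a\text{ occurs}]\le kc$, so $c\ge3\beta/k$.

Let $\mu_1(a)$ be the mean utility when the first action is set to $a$, and $\mu_2(a)$ the mean when the first two are. Inclusion–exclusion gives
$$\mathbb E[u;\ a\text{ occurs}]=kp_a\mu_1(a)-\tbinom k2p_a^2\mu_2(a)+O(p_a^3).$$
Dividing by the same expansion for $u\equiv1$ yields
$$U(a)=\mu_1(a)+\tfrac{k-1}2\,p_a\big(\mu_1(a)-\mu_2(a)\big)+O(p_a^2).\tag{8}$$

*Step 1: every action has probability $O(\theta)$.* Draw $a_1,\dots,a_{k-1}$ independently from $p$, and write $\rho(a)$ for the height of an action. Let
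$$T=\mathbb E[\rho(a_1);\ a_1,\dots,a_{k-1}\text{ distinct}].$$
Some action at level $n$ has probability at most $1/M$. By (7) and (8), its value is $T+O(\theta)$. So $T\le c+O(\theta)$.

Fix a played action $a$. Deterministic strategies earn $0$, so $p_a<1$. Put $r=p_a/(1-p_a)$, and let $T_0$ be the part of $T$ on which no draw equals $a$.

If $a$ occurs in a run, then $G$ is at most the mean height of the other $k-1$ actions. Let $N\sim\mathrm{Bin}(k,p_a)$. By (7),
$$c\le\frac{kp_a}{\mathbb P(N\ge1)}\,T_0+O(\theta)\le\big(1+(k-2)r\big)T_0+O(\theta).\tag{9}$$
For the second inequality, note that
$$kp_a-\mathbb P(N\ge1)=\sum_{j\ge1}j\,\mathbb P(N=j+1)=r\sum_{j\ge1}\frac{j(k-j)}{j+1}\,\mathbb P(N=j),$$
and that $j(k-j)/(j+1)\le k-2$ when $k\ge3$.

Next consider the part of $T$ on which $a_i=a$. Replacing the $i$-th draw by $a$ in the tuples counted by $T_0$ shows that this part is at least $rT_0$ for $i\ge2$, and at least $\beta rT_0$ for $i=1$. So $T\ge(1+(k-2)r+\beta r)T_0$. Since $r/(1+(k-2)r)\ge p_a/k$, comparison with (9) gives
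$$c+O(\theta)\ge(c-O(\theta))(1+\beta p_a/k).$$
As $c\ge3\beta/k$, we conclude that $p_a=O(\theta)$.

*Step 2: tags are uniform within each level.* Write $G(\ell;x)$ for the mean of $G$ when one level is set to $\ell$ and the others are drawn from $x$. Write $G(\ell,\ell;x)$ when two are set to $\ell$. By Step 1, (7) and (8), every action at level $\ell$ has value $G(\ell;x)+O(\theta)$.

Let $\ell$ be a played level. Comparison with level $n$ gives
$$\frac1{k-1}\,\mathbb E\Big(\max_{i\le k-1}\rho(a_i)-\rho_\ell\Big)_+=G(n;x)-G(\ell;x)\le O(\theta).$$
The function $G$ is nondecreasing and $1$-Lipschitz in each height. Hence
$$G(\ell,\ell;x)\ge G(\ell;x)-\mathbb E(\rho(a_1)-\rho_\ell)_+\ge c-O(\theta).\tag{10}$$

Suppose actions $a,a'$ at level $\ell$ have probabilities $s>s'$. Consider the action sequences containing $a$ exactly $i$ times and $a'$ exactly $j$ times. Let $v_{ij}$ be the sum over these sequences of $u-c$ times the product of the probabilities of the remaining entries. Then $v_{ij}=v_{ji}=O(1)$. The numbers $U(a)-c$ and $U(a')-c$ have the signs of
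$$g=\sum_{i\ge1,\,j\ge0}v_{ij}s^{i-1}s'^{\,j}\qquad\text{and}\qquad g'=\sum_{i\ge1,\,j\ge0}v_{ij}s'^{\,i-1}s^j,$$
respectively. Since $s=O(\theta)$,
$$g'-g=(s-s')\big(v_{11}-v_{20}+O(\theta)\big).$$
By (7) and (10), $v_{11}\ge-O(\theta)$ and $v_{20}=-\binom k2c+O(\theta)$. For small $\theta$, this gives $g'>g=0$, contradicting ratifiability. So $p_a=x_\ell/M$ throughout level $\ell$.

*Step 3: the highest played level is undercut.* Let $j$ be that level. We have $j\ge1$, since level $0$ alone earns at most $2\beta+O(1/M)$. Write $H(\ell,x)=\sum_{\ell'}x_{\ell'}H(\ell,\ell')$. With uniform tags, an action $a$ at level $\ell$ has
$$\mu_1(a)=F_0(\ell;x)+\frac{k-1}{4M}\Big(2x_\ell H(\ell,x)+\sum_{\ell'}x_{\ell'}^2H(\ell',\ell)\Big)+C_0,$$
where $C_0=O(1/M)$ does not depend on $\ell$. Also,
$$\mu_2(a)=\theta\sum_{\ell'<\ell}x_{\ell'}+O(1/M).$$

No played level exceeds $j$. So for $\ell\in\{j-1,j\}$,
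$$F_0(\ell;x)=\sum_{\ell'}x_{\ell'}\rho_{\ell'}-\frac{\theta\rho_\ell}{k-1}+O(h).$$
At these two levels, then, $\mu_1(a)-\mu_2(a)=-H(\ell,x)+O(1/M)$. The terms $x_\ell H(\ell,x)$ cancel in (8), and the value of an action at level $\ell\in\{j-1,j\}$ is
$$U_\ell=F_0(\ell;x)+\frac{k-1}{4M}\sum_{\ell'}x_{\ell'}^2H(\ell',\ell)+C_0+O(M^{-2}).$$

By the definitions, $H(\ell',j-1)-H(\ell',j)=\theta\mathbf 1[\ell'=j]+h$ and
$$F_0(j;x)-F_0(j-1;x)=h\,\frac{1-(1+\theta)(1-x_j)^{k-1}}{k-1}\le2hx_j-\frac{\theta h}{k-1}.$$
Using these and then minimizing over $x_j$, we obtain
$$
\begin{aligned}
U_{j-1}-U_j&\ge\frac{(k-1)\theta}{4M}x_j^2-2hx_j+\frac{\theta h}{k-1}-O(M^{-2})\\
&\ge\frac{\theta h}{k-1}\Big(1-\frac{4Mh}{\theta^2}\Big)-O(M^{-2})\\
&\ge\frac{\theta^3}{32(k-1)M}-O(M^{-2}).
\end{aligned}
$$
This is positive for large $M$, contradicting ratifiability. The loss is therefore at least $1-5\beta$. □

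**Theorem 9 (Trichotomy).** *Under the SSA rule, the supremum of the loss over all problems with schedule $(k_1,\dots,k_r)$ is*
$$\begin{cases}0&\text{if every }k_i=1,\\ 1/6&\text{if the schedule is }(2),\\ 1&\text{otherwise.}\end{cases}$$

*Proof.* Without repetition, the SSA and SIA rules agree, so the loss is $0$. Theorems 7 and 8 cover the other schedules with $r=1$. In the remaining case, reorder the observations so that $k_1\ge2$. Then $w(\cdot,k_1)$ is not linear. By the last sentence of Lemma 3, the construction in Theorem 4 works on the given schedule. □

**Example.** With many visits, an ordinary learner converges almost surely to a nearly worthless strategy. Take schedule $(k)$ and two actions $a,b$. Let the utility be $1$ if $b$ is taken between $1$ and $k/4$ times, and $0$ otherwise. Taking $b$ with probability $1/8$ has value tending to $1$ as $k\to\infty$. The uniform strategy has value at most $e^{-k/8}$, by Hoeffding's inequality.

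Let the learner use softmax probabilities proportional to $\exp(i^{1/3}Q_i)$, and let $T_i(a)$ count the earlier runs containing $a$. Every rewarded run contains both actions. So $Q_i(a)$ and $Q_i(b)$ have the same numerator, and their denominators are $T_i(a)$ and $T_i(b)$.

Consequently $Z_i=T_i(a)-T_i(b)$, which has steps in $\{-1,0,1\}$, never drifts away from zero. Thus $|Z_i|$ is at most $1$ plus twice the running maximum of the absolute value of its martingale part. Azuma's inequality gives $Z_i=O(\sqrt{i\log i})$ almost surely. Since $T_i(a)+T_i(b)\ge i-1$, the Q-values differ by $O(\sqrt{\log i/i})$. Hence $P_i$ converges almost surely to the uniform strategy.

## Notes for generalization

- The suprema in Theorem 9 allow the number of actions to grow. We have not determined the loss for a fixed number of actions.
- Like the theorems of [1], our lower bounds restrict where a learner can converge. Outside the example, we make no claim that a particular learner converges, and no claim about its average reward if it does not.

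## References

1. *Relation to ratifiability.* Working note, May 7, 2018.
2. J. Bell, L. Linsefors, C. Oesterheld and J. Skalse. Reinforcement learning in Newcomblike environments. NeurIPS, 2021.
3. M. Piccione and A. Rubinstein. On the interpretation of decision problems with imperfect recall. *Games and Economic Behavior*, 1997.
4. E. Tewolde, C. Oesterheld, V. Conitzer and P. Goldberg. The computational complexity of single-player imperfect-recall games. IJCAI, 2023.
5. R. E. Berker, E. Tewolde, I. Anagnostides, T. Sandholm and V. Conitzer. The value of recall in extensive-form games. arXiv:2412.19659.
6. C. Hitchcock. Beauty and the bets. *Synthese*, 2004.
7. R. Briggs. Putting a value on Beauty. *Oxford Studies in Epistemology*, 2010.
8. C. Oesterheld and V. Conitzer. Can *de se* choice be *ex ante* reasonable in games of imperfect recall? A complete analysis. Working paper, 2024.
9. M. Pendrith and M. McGarity. An analysis of direct reinforcement learning in non-Markovian domains. ICML, 1998.
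10. K. Basu. The traveler's dilemma: paradoxes of rationality in game theory. *American Economic Review*, 1994.
11. A. McLennan and R. Tourky. Simple complexity from imitation games. *Games and Economic Behavior*, 2010.
12. X. Chen, X. Deng and S.-H. Teng. Settling the complexity of computing two-player Nash equilibria. *Journal of the ACM*, 2009.
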